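# Nested Inferences under Refinement of the Categories in Homogeneous Imprecise NID Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which prior near-ignorance models on the simplex can never gain precision from a finer description of the same data. We call such models *nested*, and we look for them among the homogeneous Imprecise Normalized Infinitely Divisible (INID) models of Mangili and Benavoli. We show that the γ-stable model is nested for every γ in (0,1), whereas the inverse Gaussian model never is. We then show that a model which is nested for arbitrarily large prior strengths is either the Imprecise Dirichlet Model (IDM) or is generated by a continuous-state branching process. This condition is also sufficient if the Lévy measure has finite tail moments of all orders below 1/2. It is sufficient with no moment assumption if we consider only refinements that separate all the observations. Finally, the IDM and the γ-stable models are the only homogeneous INID models that are nested for every strength and in which a stronger prior never raises the lower probability of repeating the first observation.

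*Keywords:* Prior near-ignorance, Normalized Infinitely Divisible distribution, representation invariance, stable distribution, continuous-state branching process.

## 1. Introduction

Suppose that $N$ independent observations have been sorted into $M\ge2$ categories, with counts $n=(n_1,\dots,n_M)$, and that nothing is known in advance about the vector $P$ of category probabilities. Walley [2] describes this situation by a set of Dirichlet priors, the *Imprecise Dirichlet Model* (IDM). It satisfies the representation invariance principle (RIP): dividing the categories into subcategories does not change the lower and upper posterior expectations of a function of $P$.

Mangili and Benavoli [1] replaced the Dirichlet distribution by other Normalized Infinitely Divisible (NID) distributions [3] and obtained the *Imprecise NID* (INID) models. Two of their models, the γ-stable and the inverse Gaussian, violate RIP, because their imprecision depends on the number of observed categories. They defend this feature by an argument of Coolen and Augustin [4, 5], in whose nonparametric predictive inference a more detailed description of the data is paid for by wider probability intervals.

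That argument justifies a departure from RIP in one direction only. An analyst who cannot reach a conclusion about red marbles should not become able to reach it by separating the blue ones into light and dark. We are thus led to the following question: *for which INID models does a refinement of the categories always produce intervals that contain the original ones?* We call this property *nesting*. The idea behind it is due to Coolen and Augustin. Here we require it of all predictive inferences, and not only of those about the next observation.

To our knowledge, this question has not been studied. De Cooman, Miranda and Quaeghebeur [6] and de Cooman, De Bock and Diniz [7] analyse imprecise models that are exactly invariant. For a single prior, the Dirichlet process is characterized by conjugacy among homogeneous normalized random measures [8], and by the form of its predictions among species sampling models [9, Prop. 1]. These results start from equalities. Nesting is an inequality between envelopes, and the envelopes are usually unknown. For instance, the closed forms of [1] for the γ-stable model concern only the next observation, and can fail when $\gamma>1/2$. We therefore compare the sets of posteriors directly.

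Section 2 defines nesting and gives an identity for splitting a category. Section 3 shows that every γ-stable model is nested, and Section 4 that no inverse Gaussian model is. Section 5 treats an arbitrary homogeneous model and finds that the candidates other than the IDM correspond to branching processes. Section 6 derives characterizations of the IDM and of the γ-stable models.

## 2. The Imprecise NID models and the nesting principle

### 2.1. Homogeneous INID models

Throughout the paper,
$$\psi(u)=c_0u+\int_0^\infty(1-e^{-ux})\,\nu(dx),\qquad c_0\ge0,$$
is a Laplace exponent with $\nu\ne0$ and $\psi(\infty)=\infty$. In [1] the drift $c_0$ is zero. For $\alpha>0$, let $X_\alpha$ be a variable with Laplace transform $e^{-\alpha\psi}$. It is strictly positive. We set
$$F_k^\alpha(u)=E[X_\alpha^ke^{-uX_\alpha}]=\Big(-\frac{d}{du}\Big)^ke^{-\alpha\psi(u)} .$$

Given positive weights $\alpha=(\alpha_1,\dots,\alpha_M)$, take independent variables $X_{\alpha_i}$ with sum $W$. The NID prior is the law of the vector with components $P_i=X_{\alpha_i}/W$. Its posterior expectations are
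$$E_\alpha[f|n]=\frac{E_\alpha[f(P)\prod_iP_i^{n_i}]}{E_\alpha[\prod_iP_i^{n_i}]}.$$
As in [1, 3, 8], the equality $\Gamma(N)W^{-N}=\int_0^\infty u^{N-1}e^{-uW}du$ gives, for $N\ge1$,
$$E_\alpha\Big[\prod_iP_i^{n_i}\Big]=\frac1{\Gamma(N)}\int_0^\infty u^{N-1}\prod_iF_{n_i}^{\alpha_i}(u)\,du. \tag{1}$$

The *homogeneous INID model* with exponent $\psi$ and strength $s$ consists, for every $M$, of the priors with $\sum_i\alpha_i=s$. The infimum and supremum of $E_\alpha[f|n]$ over these priors are denoted by $\underline E[f|n]$ and $\overline E[f|n]$. We call $\psi(u)=\sigma\log(1+u/\beta)$, with $\sigma,\beta>0$, a *Gamma exponent*. It gives the IDM with strength $\sigma s$.

We use the following facts from [10]. A function on $(0,\infty)$ is completely monotone (CM) if and only if it is the Laplace transform of a measure on $[0,\infty)$. Products of CM functions are CM, and a positive $f$ is CM whenever $-(\log f)'$ is. A nonnegative $\phi$ is a *Bernstein function* if $\phi'$ is CM or, equivalently, if $e^{-\alpha\phi}$ is CM for all $\alpha>0$. Finite pointwise limits of Bernstein functions are Bernstein functions.

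### 2.2. Nesting

A *refinement* $n'$ of $n$ divides category $i$ into $l_i\ge1$ subcategories, with counts $n_{ij}$ adding up to $n_i$. A function of $P$ is then also a function of the subcategory probabilities, through $P_i=\sum_jP_{ij}$.

**Definition 1.** A model is *nested* if, for all $n$, all refinements $n'$ of $n$ and all continuous functions $f$ of $P$,
$$\underline E[f|n']\le\underline E[f|n]\le\overline E[f|n]\le\overline E[f|n']. \tag{2}$$
It is *weakly nested* if (2) holds whenever all the $n_{ij}$ are at most 1.

Since $f$ can be replaced by $-f$, only the first inequality needs to be checked. By uniform approximation, it is equivalent to require it for polynomials, that is, for the predictive inferences of [1, Sec. 7]. RIP is the case in which the outer inequalities are equalities, so the IDM is nested.

Below, a *mixture* of functions means an integral with respect to a nonnegative σ-finite measure.

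**Proposition 1.** *Let $n'$ be a refinement of $n$.*

*(i) Suppose that for every $i$ there is a σ-finite measure $\Lambda_i$ on $(0,\infty)^{l_i}$ such that*
$$F_{n_i}^{\alpha_i}(u)=\int\prod_jF_{n_{ij}}^{\lambda_{ij}}(u)\,\Lambda_i(d\lambda_{i1},\dots,d\lambda_{il_i}),\qquad u>0. \tag{3}$$
*Then $E_\alpha[f|n]$ is an average of the values $E_\lambda[f|n']$ with respect to a probability measure equivalent to $\bigotimes_i\Lambda_i$.*

*(ii) If no category has more than one subcategory with a positive count, then (2) holds.*

All proofs are collected in the appendix. By (ii) and transitivity, a model is nested as soon as (2) holds when one category is split into two with counts $a,b\ge1$. For this step we use the kernel
$$A(u,w)=\frac{\psi'(w)}{\psi(u)-\psi(w)}-\frac1{u-w}=-\frac{\partial}{\partial w}\log\frac{\psi(u)-\psi(w)}{u-w},$$
which extends smoothly to $u=w$. The logarithm on the right is the Grunsky kernel of the theory of univalent functions.

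**Proposition 2.** *For all $\alpha>0$ and all integers $a,b\ge1$,*
$$B(a,b)\,F_{a+b}^\alpha=\int_0^\alpha F_a^\lambda F_b^{\alpha-\lambda}\frac{\alpha\,d\lambda}{\lambda(\alpha-\lambda)}+R_{a,b}+R_{b,a}, \tag{4}$$
*where $B$ is the Beta function and*
$$R_{a,b}(u)=(-\partial_u)^{a-1}(-\partial_w)^{b-1}\big[F_1^\alpha(u)A(u,w)\big]\Big|_{w=u}.$$

The integral in (4) already has the form (3). Two tasks remain: to put the remainders in that form, and to bring the total weight back to $s$.

## 3. γ-stable INID model

Let $\psi(u)$ be proportional to $u^\gamma$, with $0<\gamma<1$. Multiplying all the weights by a constant only rescales the variables, so the total weight plays no role. The remainders are controlled by the formula
$$A(u,w)=\int_0^\infty\frac{\omega(r)\,dr}{w+ru},\qquad 
\omega(r)=\frac{\gamma\sin\pi\gamma}{\pi}\,\frac{r^{\gamma-1}}{r^{2\gamma}-2r^\gamma\cos\pi\gamma+1}, \tag{5}$$
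in which $\omega$ is a positive function of Lamperti type (see [11]).

**Theorem 1.** *For every $\gamma\in(0,1)$ and every $s>0$, the γ-stable INID model is nested. Moreover, each of its posteriors for $P$ given $n$ is a mixture of its posteriors for $P$ given $n'$, whenever $n'$ splits one category into two observed subcategories.*

The theorem includes the range $\gamma>1/2$, where the bounds themselves have to be computed numerically in [1].

**Example 1.** Take $\gamma=1/2$ and two blue marbles. By [1, Theorem 3], the probability that the next marble is not blue lies in $[0,1/4]$. If we record that one marble is light blue and the other dark blue, the interval becomes $[0,1/2]$. So the inclusion in (2) can be strict. Theorem 1 says that neither endpoint can ever move inwards, whatever the sample and however many future draws are involved.

## 4. Inverse Gaussian INID model

Now let $\psi(u)=\sqrt{2u+\beta^2}-\beta$, with $\beta>0$. In the numerical comparisons of [1], this model responds to the number of observed categories much as the 1/2-stable model does. With respect to nesting, the two differ.

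**Theorem 2.** *For all $s,\beta>0$, the inverse Gaussian INID model is not weakly nested. Specifically, if $n=(2,1)$ and $n'$ separates the two observations of the first category, then*
$$\underline E[P_2|n']>\underline E[P_2|n].$$

**Example 2.** Let $s=\beta=1$ and suppose we have drawn two blue marbles and a red one. Evaluating the integrals in the proof shows that the lower probability of red is less than $0.144$. After distinguishing light blue from dark blue, it is greater than $0.145$. A bet on red at the rate $0.145$ has become acceptable through a change in the description of the other marbles.

## 5. Branching INID models

For a general exponent, $\psi$ is an increasing bijection of $(0,\infty)$. We can therefore define real analytic functions $\Psi$ and $g$ of $v=\psi(u)$ by
$$\Psi(v)=u\psi'(u),\qquad g(v)=-\frac{\psi''(u)}{\psi'(u)^2}=\frac{1-\Psi'(v)}{\Psi(v)}. \tag{6}$$
Since $\psi''<0$, we have $0<\Psi(v)\le v$, $g>0$ and $\Psi'<1$. Since $g(\psi(u))=(1/\psi')'(u)$, the function $g$ is constant exactly for the Gamma exponents.

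**Definition 2.** The exponent $\psi$ is *branching* if $\Psi''$ is CM. This includes the case $\Psi''=0$.

The γ-stable exponent has $\Psi(v)=\gamma v$ and is branching. For the Gamma and inverse Gaussian exponents, $\Psi$ is strictly concave, so they are not.

**Proposition 3.** *(i) The functions $\Psi$ of branching exponents are exactly the functions, other than the identity, of the form*
$$\Psi(v)=cv-\int_0^\infty(1-e^{-vy})\,\Pi(dy),\qquad 0<c\le1,\quad\int_0^\infty y\,\Pi(dy)\le c, \tag{7}$$
*where $\Pi$ is a measure on $(0,\infty)$. For these exponents, $vg(v)$ and $g(v)$ are CM.*

*(ii) If $\psi$ is branching, every NID prior whose weights add up to more than $s$ is a mixture of NID priors whose weights add up to $s$.*

Formula (7) says that $\Psi$ is the mechanism of a critical or subcritical continuous-state branching process. The link between these processes and Laplace exponents is classical [12, 13]. To prove (ii), we let the weights evolve as branching populations and stop when their sum reaches $s$.

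The next theorem shows that, apart from the IDM, weak nesting forces this structure.

**Theorem 3.** *For the homogeneous INID models with exponent $\psi$, the following are equivalent:*

*(a) the model is weakly nested for every $s>0$;*

*(b) it is weakly nested for an unbounded set of values of $s$;*

*(c) $\psi$ is a Gamma exponent or a branching exponent.*

Thus every other homogeneous model violates (2) for all sufficiently large $s$. For arbitrary refinements, Theorem 1 is complemented by the following result.

**Theorem 4.** *If $\psi$ is branching and $\Psi'(0+)\ge1/2$, the model is nested for every $s>0$.*

The proof shows that $(\psi^{-1})''$ is CM. In other words, these $\psi$ are exponents of first passage times of spectrally negative Lévy processes, a class studied for example in [14].

**Example 3.** For $0\le\delta<1$, define $\psi$ by $\psi^{-1}(v)=v^2(1+v)^{-\delta}$. Then
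$$\Psi(v)=\frac{v(1+v)}{2+(2-\delta)v},\qquad\Psi''(v)=\frac{4\delta}{(2+(2-\delta)v)^3},\qquad\Psi'(0+)=\frac12 .$$
This has the form (7) with $c=1/(2-\delta)$. Hence $\psi$ is a Laplace exponent, and it has no drift because $\psi(u)=o(u)$ at infinity. For $\delta=0$ we recover the 1/2-stable model. For $\delta>0$ we obtain nested models that are neither Dirichlet nor stable.

## 6. Models comparison

### 6.1. Lower probability of repeating the first observation

One of the quantities used in [1] to compare models is $\rho(s)=\underline E[P_1|(1,0)]$. It decreases with $s$ for the IDM, as one expects of a prior strength. For the γ-stable model it equals $1-\gamma$. We show in the appendix that it increases strictly with $s$ for every other branching model.

**Corollary 1.** *Consider the homogeneous INID models with exponent $\psi$.*

*(i) Suppose that $\int_1^\infty x^p\,\nu(dx)<\infty$ for all $p<1/2$. Then they are nested for every $s$ if and only if $\psi$ is a Gamma exponent or a branching exponent.*

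*(ii) Suppose that $\int_1^\infty x\,\nu(dx)<\infty$. Then they are nested for every $s$ if and only if $\psi$ is a Gamma exponent.*

*(iii) With no assumption on the moments, they are nested for every $s$ and have a nonincreasing $\rho$ if and only if $\psi$ is a Gamma exponent or a γ-stable exponent with $0<\gamma<1$.*

### 6.2. Discussion

Part (ii) shows that, among exponents with a finite mean, weakening RIP to nesting for all $s$ admits no new model. A homogeneous model that responds to the description of the data, and does so in the right direction for every $s$, must be built from variables with infinite mean. In particular, exponentially tempering a stable law, which is how the inverse Gaussian law arises, destroys nesting for large $s$.

Part (iii) gives a reason to single out the γ-stable models that is independent of computational convenience. They are the only homogeneous alternatives to the IDM that are always nested and in which a larger $s$ does not make the first observation more persuasive.

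## 7. Conclusions

We have examined whether the models of [1] that give up representation invariance retain its cautious half. The γ-stable models do, for all predictive inferences, and the inverse Gaussian models do not. We have determined all homogeneous INID models that are weakly nested for every strength. We have also determined all those that are nested for every strength, under either a moment condition or a monotonicity condition on $\rho$.

One case of the unrestricted problem remains open. Non-stable branching exponents with $\Psi'(0+)<1/2$ give weakly nested models, but we have not decided whether these are nested. We have also not attempted a classification for a single fixed $s$, or for non-homogeneous models.

## Appendix A. Proofs

### Appendix A.1. Proof of Proposition 1

(i) The function $F_k^\alpha$ is the Laplace transform of the measure $x^k\Pr(X_\alpha\in dx)$. By uniqueness of Laplace transforms, (3) expresses the measure of category $i$ as a mixture of convolutions of the measures of its subcategories. Take the product over $i$ and integrate $f(x/|x|)\,|x|^{-N}$, where $|x|=\sum_ix_i$ and $f\ge0$. By Tonelli's theorem,
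$$E_\alpha\Big[f\prod_iP_i^{n_i}\Big]=\int E_\lambda[f|n']\;E_\lambda\Big[\prod_{i,j}P_{ij}^{n_{ij}}\Big]\,\Big(\bigotimes_i\Lambda_i\Big)(d\lambda).$$
Divide by the same identity for $f=1$. A general $f$ is handled by adding a constant.

(ii) In each category $i$, choose a subcategory that contains all its observations. Let its weight tend to $\alpha_i$ and let the weights of the other subcategories tend to 0, keeping the total equal to $s$. The variables with vanishing weights tend to 0 in probability, so $E_\lambda[f|n']\to E_\alpha[f|n]$. ∎

### Appendix A.2. Proof of Proposition 2

Let $u\ne w$. From $F_2^\alpha=-(F_1^\alpha)'$ and $F_1^\lambda=\lambda\psi'e^{-\lambda\psi}$ we get, respectively,
$$\int_0^1F_2^\alpha(pu+(1-p)w)\,dp=\frac{F_1^\alpha(w)-F_1^\alpha(u)}{u-w},$$
$$\int_0^\alpha F_1^\lambda(u)F_1^{\alpha-\lambda}(w)\frac{\alpha\,d\lambda}{\lambda(\alpha-\lambda)}=\frac{\psi'(u)F_1^\alpha(w)-\psi'(w)F_1^\alpha(u)}{\psi(u)-\psi(w)}.$$
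The first expression minus the second equals $F_1^\alpha(u)A(u,w)+F_1^\alpha(w)A(w,u)$. Apply $(-\partial_u)^{a-1}(-\partial_w)^{b-1}$ and set $w=u$. The first integral becomes $B(a,b)F_{a+b}^\alpha(u)$, and the second becomes the integral in (4). ∎

### Appendix A.3. Proof of Theorem 1

We may take $\psi(u)=u^\gamma$. Then $A(u,w)=u^{-1}\varphi(w/u)$, where
$$\varphi(z)=\frac1{z-1}-\frac{\gamma z^{\gamma-1}}{z^\gamma-1}.$$
On $\mathbb C\setminus(-\infty,0]$, the equation $z^\gamma=1$ has only the root $z=1$, where the two poles cancel. So $\varphi$ is holomorphic there. It is $O(|z|^{\gamma-1})$ at 0 and $O(|z|^{-1})$ at infinity, and it extends continuously to both sides of $(-\infty,0)$. Cauchy's formula on a keyhole contour gives
$$\varphi(z)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(-r+i0)}{z+r}\,dr,\qquad
\operatorname{Im}\varphi(-r+i0)=-\frac{\gamma r^{\gamma-1}\sin\pi\gamma}{|r^\gamma e^{i\pi\gamma}-1|^2}.$$
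This proves (5). By Leibniz's rule,
$$R_{a,b}(u)=\sum_{k=1}^ac_k\,\big[u^{k-a}F_k^\alpha(u)\big]\,u^{-b},$$
where
$$c_k=\binom{a-1}{k-1}(a+b-k-1)!\int_0^\infty\frac{r^{a-k}\,\omega(r)}{(1+r)^{a+b-k}}\,dr>0 .$$

The factor in square brackets is a mixture of functions $F_a^\lambda$. This is trivial for $k=a$. For $k<a$, the scaling relation $F_a^\alpha(ru)=r^{-a}F_a^{\alpha r^\gamma}(u)$ gives
$$F_k^\alpha(u)=\int_u^\infty\frac{(w-u)^{a-k-1}}{(a-k-1)!}F_a^\alpha(w)\,dw
=u^{a-k}\int_1^\infty\frac{(r-1)^{a-k-1}}{(a-k-1)!\,r^a}F_a^{\alpha r^\gamma}(u)\,dr .$$
The factor $u^{-b}$ is a mixture of functions $F_b^\mu$. Indeed, $\int_0^\infty F_1^\mu(u)\,d\mu/\mu=\psi'(u)/\psi(u)=\gamma/u$, and differentiating $b-1$ times gives
$$\int_0^\infty F_b^\mu(u)\,\frac{d\mu}\mu=\gamma\,(b-1)!\,u^{-b}.$$

Hence $R_{a,b}$ is a mixture of products $F_a^\lambda F_b^\mu$ with $\lambda,\mu>0$. By symmetry so is $R_{b,a}$, and by (4) so is $F_{a+b}^\alpha$. Proposition 1(i) represents every posterior given $n$ as a mixture of NID posteriors given $n'$. All of these belong to the model, because their weights can be rescaled to add up to $s$ without changing the prior. Nesting follows by the remark after Proposition 1. ∎

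### Appendix A.4. Proof of Theorem 2

Let $\langle\cdot\rangle$ denote expectation under the probability density proportional to $u^2\psi'(u)^3e^{-s\psi(u)}$, and put
$$q(u)=-\frac{u\psi''(u)}{\psi'(u)}=\frac u{2u+\beta^2},\qquad r(u)=-\frac{\psi''(u)}{\psi'(u)^2}=\frac1{\sqrt{2u+\beta^2}} .$$
Then $F_2^\alpha=\alpha\psi'^2(r+\alpha)e^{-\alpha\psi}$ and $uF_2^\alpha/F_1^\alpha=q+\alpha u\psi'$.

Given $n'$, formula (1) shows that the posterior mean of $P_2$ is $\frac13\langle q+\alpha_2u\psi'\rangle$, where $\alpha_2$ is the weight of the second category. Therefore $\underline E[P_2|n']=\langle q\rangle/3$. Given $n$, it shows that
$$E_\alpha[P_2|n]=\frac{\langle(r+\alpha_1)(q+\alpha_2u\psi')\rangle}{3\langle r+\alpha_1\rangle}\;\longrightarrow\;\frac{\langle(r+s)q\rangle}{3\langle r+s\rangle}\qquad(\alpha_2\to0).$$
As $q$ is strictly increasing and $r$ is strictly decreasing, their covariance is negative. The limit is thus smaller than $\langle q\rangle/3$. ∎

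### Appendix A.5. Proof of Proposition 3

(i) Let $\psi$ be branching. Then $\Psi$ is convex and positive with $\Psi(0+)=0$, so $0\le\Psi'<1$ and $c=\Psi'(\infty)\in(0,1]$. Since $\Psi'$ is bounded, the measure representing $\Psi''$ has no atom at 0, and we write it as $y^2\Pi(dy)$. Integrating twice gives (7), with $\int y\,\Pi(dy)=c-\Psi'(0+)$.

Now let $\Psi$ be any function of the form (7). Then $\Psi(v)=cv(1-J(v))$, where
$$J(v)=\frac1c\int_0^\infty e^{-vy}\,\Pi((y,\infty))\,dy<1 .$$
Thus $0<\Psi(v)\le v$, and $v/\Psi(v)=c^{-1}\sum_{j\ge0}J(v)^j$ is CM. The function $1-\Psi'(v)=1-c+\int ye^{-vy}\Pi(dy)$ is also CM. So $vg(v)$ and $g(v)$ are CM, where $g=(1-\Psi')/\Psi$.

Since $\int dv/\Psi(v)$ diverges at 0 and at infinity, every positive solution of $u\psi'=\Psi(\psi)$ is an increasing bijection of $(0,\infty)$. It satisfies $\psi''=-g(\psi)\psi'^2$. By induction,
$$\Big(-\frac d{du}\Big)^ke^{-\alpha\psi}=\psi'^k\,e^{-\alpha\psi}\,G_k(\psi),\qquad G_0=1,\quad G_{k+1}=-G_k'+(\alpha+kg)G_k, \tag{A.1}$$
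and every $G_k$ is CM. In particular $e^{-\alpha\psi}$ is CM for all $\alpha$, so $\psi$ is a Laplace exponent. It has $\nu\ne0$ unless $\Psi$ is the identity.

(ii) We use the following existence result [15, Chs. 2 and 4]. For $\Psi$ as in (7), there is a Markov process $Z$ on $[0,\infty)$, absorbed at 0, with càdlàg paths and no negative jumps, such that
$$E[e^{-vZ_t}\,|\,Z_0=\lambda]=e^{-\lambda K_t(v)},\qquad\partial_tK_t=-\Psi(K_t),\quad K_0(v)=v .$$
By (6), $K_t(\psi(u))=\psi(e^{-t}u)$. Letting $u\to\infty$ shows that $Z$ never reaches 0 from a positive state. Letting $t\to\infty$ shows that $Z_t\to0$ in probability.

Given weights with $\sum_i\lambda_i>s$, start independent copies $Z^i$ at $\lambda_i$. Let $T$ be the first time at which their sum is at most $s$. Then $T$ is almost surely finite, every $Z_T^i$ is positive, and $\sum_iZ_T^i=s$ because there are no negative jumps. For fixed $u_i>0$, the formula for $K_t$ shows that $\exp(-\sum_iZ_t^i\psi(e^tu_i))$ is a bounded martingale. By optional stopping,
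$$\exp\Big(-\sum_i\lambda_i\psi(u_i)\Big)=E\exp\Big(-\sum_iZ_T^i\,\psi(e^Tu_i)\Big).$$
So the vector $(X_{\lambda_i})_i$ has the law of $e^T$ times a vector of conditionally independent variables with weights $Z_T^i$. The factor $e^T$ disappears on normalization. ∎

By Bayes' rule, a mixture of priors has as its posterior a mixture of their posteriors. Hence, for a branching exponent and any counts $n'$,
$$E_\lambda[f|n']\ge\underline E[f|n']\quad\text{whenever the weights }\lambda\text{ add up to at least }s. \tag{A.2}$$

### Appendix A.6. Proof of Theorem 3

Clearly (a) implies (b).

**(c) implies (a).** A Gamma exponent gives the IDM, which satisfies RIP [1, Theorem 8]. Let $\psi$ be branching and $k\ge1$. Since $G_k$ in (A.1) is CM, $F_k^\alpha$ is a mixture, over $\tau\ge\alpha$, of the functions
$$\psi'^ke^{-\tau\psi}=(k/\tau)^k\big(F_1^{\tau/k}\big)^k .$$
Proposition 1(i) and (A.2) give (2) when every observed category is divided into subcategories with one observation each. Empty subcategories are then added by Proposition 1(ii).

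**(b) implies (c).** Assume (b), and assume that $g$ is not constant. We must prove that $\Psi''$ is CM.

*Step 1: two identities.* Fix a strength $s$ at which the model is weakly nested, and $N\ge4$. Let $n=(2,1,\dots,1)$, and let $n'$ separate the two observations of the first category. We test (2) with the functions
$$f_{i,z}=(1+(z-1)P_i)^{-N},\qquad i=1,2,\quad z>1 .$$
Inserting $f_{i,z}$ on the left of (1) replaces $W$ by $W+(z-1)X_{\alpha_i}$. On the right, it therefore replaces $u$ by $zu$ in the factors that belong to category $i$.

Let $V$ have density proportional to $\Psi(v)^{N-1}e^{-sv}$. For $v=\psi(u)$, put
$$d_z(v)=\psi(zu)-\psi(u),\qquad h_z(v)=\psi'(zu)/\psi'(u).$$
Concavity of $\psi$, monotonicity of $\psi''$ and the inequality $y^2e^{-y}\le2(1-e^{-y})$ give
$$h_z\le1,\qquad d_z(v)\le(z-1)v,\qquad h_z(v)^2g(v+d_z(v))\le g(v)\le\frac{2v}{\Psi(v)^2}. \tag{A.3}$$
Below, $g$, $d_z$ and $h_z$ are evaluated at $V$ when no argument is shown.

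Given $n'$, a prior with total weights $t_1$ and $t_2$ on the first two original categories gives $f_{1,z}$ and $f_{2,z}$ the posterior expectations
$$E[h_z^2e^{-t_1d_z}]\quad\text{and}\quad E[h_ze^{-t_2d_z}].$$
Given $n$, we use $F_2^{\alpha_1}=\alpha_1\psi'^2(g(\psi)+\alpha_1)e^{-\alpha_1\psi}$. As $\alpha_1,\alpha_2\to0$, the two posterior expectations tend to
$$\frac{E[h_z^2\,g(V+d_z)]}{E[g]}\quad\text{and}\quad\frac{E[g\,h_z]}{E[g]}.$$

By (2) and the Hahn–Banach theorem, each posterior of $P$ given $n$ is a weak limit of finite mixtures of posteriors of $P$ given $n'$. The expectations given $n'$ are continuous in $(t_1,t_2)\in[0,s]^2$, and the probability measures on this square form a compact set. Passing to subsequences, first along these mixtures and then as $\alpha_1,\alpha_2\to0$, we obtain variables $T_1,T_2\ge0$, independent of $V$, such that for all $z>1$
$$\frac{E[h_z^2\,g(V+d_z)]}{E[g]}=E[h_z^2e^{-T_1d_z}],\qquad\frac{E[g\,h_z]}{E[g]}=E[h_ze^{-T_2d_z}]. \tag{A.4}$$

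*Step 2: concentrating $V$.* For $\theta>0$, let $H(v)=\log\Psi(v)-\theta v$. It tends to $-\infty$ at both ends of $(0,\infty)$. For all but countably many $\theta$, it has a unique maximizer $v_0$, and $H''(v_0)<0$. Uniqueness holds because every maximizer for a larger $\theta$ is at most every maximizer for a smaller one. Nondegeneracy holds because $(\log\Psi)''$ is analytic and, since $\Psi(0+)=0$, not identically zero. Each of its countably many zeros is a critical point of $H$ for only one $\theta$. Moreover, $v_0\to0$ as $\theta\to\infty$: for fixed $\varepsilon>0$, large $\theta$ and all $v\ge2\varepsilon$,
$$H(v)\le\log(2\varepsilon)-2\varepsilon\theta<H(\varepsilon).$$

Fix such a $\theta$. Let $s\to\infty$ along strengths given by (b), and take $N=1+\lfloor s/\theta\rfloor$. The density of $V$ is proportional to $e^{(N-1)H(v)-\eta v}$, with $0\le\eta<\theta$. If $\chi$ is continuous and $|\chi(v)|\le C(1+v)(1+\Psi(v)^{-2})$, then $|\chi|e^{2H}$ is integrable. The complement of any neighbourhood of $v_0$ therefore makes an exponentially small contribution to $E[\chi(V)]$.

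By Laplace's method, $E[\chi(V)]\to\chi(v_0)$. Also, $\sqrt N(V-v_0)$ converges, with its moments, to a centred normal variable with variance $1/|H''(v_0)|$. In view of (A.3), a Taylor expansion at $v_0$ gives
$$N\operatorname{Cov}(g,h_z)\to\frac{g'(v_0)\,h_z'(v_0)}{|H''(v_0)|}. \tag{A.5}$$
Write $x=d_z(v_0)$. As $z$ runs over $(1,\infty)$, $x$ runs over $(0,\infty)$.

*Step 3: the sign of $g'(v_0)$.* The functions $\ell_N(y)=E[e^{-T_1y}]$ are convex and nonincreasing, and
$$|\ell_N(y)-\ell_N(x)|\le\min(1,|\log(y/x)|).$$
The first identity in (A.4) therefore gives $\ell_N(x)\to g(v_0+x)/g(v_0)$. So $g$ is convex and nonincreasing on $[v_0,\infty)$. If $g'(v_0)=0$, it would be constant there, and hence everywhere by analyticity. Thus $g'(v_0)<0$.

*Step 4: the branching property.* The functions $\phi_N(y)=NE[1-e^{-T_2y}]$ are Bernstein functions, and the second identity in (A.4) reads
$$E[h_z\,\phi_N(d_z)]=-\frac{N\operatorname{Cov}(g,h_z)}{E[g]} .$$
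By concavity, $|\phi_N(y)-\phi_N(x)|\le\phi_N(x)\,|y/x-1|$. So the left side equals $\phi_N(x)(h_z(v_0)+o(1))$. Next, $zh_z(v)=\Psi(v+d_z(v))/\Psi(v)$, and this ratio is also the derivative of $v+d_z(v)$. Hence
$$\frac{h_z'(v_0)}{h_z(v_0)}=\frac{\Psi'(v_0+x)-\Psi'(v_0)}{\Psi(v_0)}.$$
Together with (A.5), this gives, for every $x>0$,
$$\phi_N(x)\to\frac{-g'(v_0)}{g(v_0)\,\Psi(v_0)\,|H''(v_0)|}\,\big[\Psi'(v_0+x)-\Psi'(v_0)\big].$$
The constant is positive by Step 3, so the bracket is a Bernstein function of $x$. That is, $\Psi''$ is CM on $(v_0,\infty)$. Since $v_0$ can be taken arbitrarily small, $\psi$ is branching. ∎

### Appendix A.7. Proof of Theorem 4

Let $\Phi=\psi^{-1}$, so that $\Phi''=g\,\Phi'$. By Proposition 3(i), $vg(v)$ is the Laplace transform of a measure $\kappa$. Its total mass is $(1-\Psi'(0+))/\Psi'(0+)\le1$. Therefore
$$-\frac d{dv}\log\frac{\Phi'(v)}v=\frac{1-vg(v)}v=\int_0^\infty e^{-v\tau}\big(1-\kappa([0,\tau])\big)\,d\tau$$
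is CM. It follows that $\Phi'(v)/v$ is CM, and so is $\Phi''(v)=vg(v)\cdot\Phi'(v)/v$. Thus $\Phi'$ is a Bernstein function.

Put $x=\psi(u)$, $y=\psi(w)$ and
$$D(x,y)=\frac{\Phi(x)-\Phi(y)}{x-y}=\int_0^1\Phi'(px+(1-p)y)\,dp .$$
Direct differentiation gives $A(u,w)=\psi'(w)\,\partial_yD/D$. Inserting the Lévy–Khintchine formula for $\Phi'$ in the integral shows that $D$ is the Laplace exponent of a bivariate subordinator, possibly killed. Hence $\partial_yD$ and $1/D=\int_0^\infty e^{-tD}dt$ are Laplace transforms of measures on $[0,\infty)^2$. So is their product:
$$\frac{\partial_yD}D(x,y)=\int e^{-\lambda x-\mu y}\,Q(d\lambda,d\mu).$$
As $D$ is positive and concave in $y$, the left side is at most $1/y$. Letting $y\to\infty$ shows that $Q$ gives no mass to $\{\mu=0\}$. Consequently
$$F_1^\alpha(u)A(u,w)=\int F_1^{\alpha+\lambda}(u)\,F_1^\mu(w)\,\frac{\alpha\,Q(d\lambda,d\mu)}{(\alpha+\lambda)\mu}.$$

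Differentiating this Laplace transform shows that $R_{a,b}$ is a mixture of the products $F_a^{\alpha+\lambda}F_b^\mu$. The symmetric statement holds for $R_{b,a}$. By (4), $F_{a+b}^\alpha$ has a representation (3) in which the two weights add up to at least $\alpha$. Proposition 1 and (A.2) complete the proof. ∎

### Appendix A.8. Proof of Corollary 1

(i) By Theorems 3 and 4, and because the IDM is nested, it suffices to show that a branching exponent with these moments has $\Psi'(0+)\ge1/2$. Otherwise choose $\Psi'(0+)<p'<p<1/2$. For small $u$,
$$\frac{u\psi'(u)}{\psi(u)}=\frac{\Psi(\psi(u))}{\psi(u)}\le p',$$
so $\psi(u)\ge Cu^{p'}$ with $C>0$. But the moment assumption and $1-e^{-y}\le\min(y,y^p)$ give $\psi(u)=O(u^p)$ as $u\to0$, a contradiction.

(ii) Here $\psi'(0+)$ is finite, so $\Psi(v)/v\to1$ as $v\to0$. For a branching exponent this limit is $\Psi'(0+)\le\Psi'(1)<1$. So $\psi$ is not branching, and (i) applies.

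(iii) By (1), $E_\alpha[P_2|(1,0)]=\alpha_2\,s\int_0^\infty\Psi(v)e^{-sv}dv$. Letting $\alpha_2\to s$ gives
$$\rho(s)=1-\int_0^\infty s\,\Psi(y/s)\,e^{-y}\,dy .$$
This equals $1/(1+\sigma s)$ for a Gamma exponent and $1-\gamma$ for a γ-stable one. These models are nested, by RIP and by Theorem 1 respectively.

Conversely, by Theorem 3, any other exponent that is nested for every $s$ is branching. Its function $\Psi$ is not linear, since $\Psi(v)=\gamma v$ makes $\psi$ proportional to $u^\gamma$. A CM function that is not identically zero is strictly positive, so $\Psi''>0$ and $\Psi(v)/v$ is strictly increasing. Then $s\Psi(y/s)$ decreases strictly with $s$, and $\rho$ is strictly increasing. ∎
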